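# A Short Proof of the Performance Boundary for Constrained Model-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy update computed on a learned model can be certified as safe if the error in its predicted effect is bounded. Zanger, Daaboul and Zöllner give a two-sided bound of this kind and prove it through a perturbation analysis of discounted state distributions. We obtain the same bound, with the same constants, by subtracting two Bellman equations. One describes the true effect of the update and the other its prediction by the model. The proof is self-contained, and its only tool for estimation is the triangle inequality in the maximum norm.

## I. INTRODUCTION

Model-based reinforcement learning (RL) saves real interactions by evaluating policy updates on learned dynamics. When expected costs must stay below a limit, the agent needs to know how far the true effect of an update can be from the predicted one.

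The main theorem of Zanger et al. [1, Boundary 4.1] answers this question. It bounds the prediction error by products of policy and model divergences, so that the penalty disappears for small updates even if the model is poor. Its proof expands the return difference over three state distributions and controls their distances by a matrix perturbation lemma.

This work gives a proof in which no state distributions are compared. It consists of 1.) writing the predicted improvement as a value function, 2.) bounding the model's error in state-action values, and 3.) subtracting the Bellman equation of the predicted improvement from that of the true improvement. Each step is one identity followed by the same one-line estimate.

## II. RELATED WORK

Kakade and Langford [2] express the return difference of two policies through advantages. Schulman et al. [3] turn this identity into a trust-region bound by coupling and by matrix perturbation, and Achiam et al. [4] refine the perturbation approach for constrained problems. The closest work is that of Zanger et al. [1], who extend the method of [4] to learned dynamics. The result proved here is theirs, and we know of no other published proof of it.

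The effect of model error on a fixed policy is the subject of the simulation lemma of Kearns and Singh [5] and the telescoping lemma of Luo et al. [6]. Metelli et al. [7] and Xu et al. [8] vary policy and dynamics together, while Ariq and Ahmad [9] study a model's error in ranking two policies. These results concern quantities other than the one bounded in [1].

The three recursions we start from are familiar, and we derive each where it is used. Our equation (10) is the usual first step of a simulation lemma, and (11) is the Bellman form of the identity in [2]. Equation (9) is a directional form of the recursion behind the policy gradient theorem of Sutton et al. [10], which Tosatto et al. [11] use to estimate gradients without reweighting state distributions. The parallel between difference and derivative formulas is a theme of Cao's work [12]. Our contribution is the observation that subtracting these recursions yields the boundary of [1] with its exact constants.

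## III. PRELIMINARIES

We consider a Markov decision process with finite state and action spaces $\mathcal S$ and $\mathcal A$, reward $r(s,a,s')$, transition probability $P(s'|s,a)$, start distribution $\mu$ and discount $\gamma\in[0,1)$. The value functions of a policy $\pi(a|s)$ satisfy the Bellman equations

$$
V^\pi(s)=\mathbb E_{a\sim\pi}[Q^\pi(s,a)],\qquad
Q^\pi(s,a)=\mathbb E_{s'\sim P}[r(s,a,s')+\gamma V^\pi(s')]. \tag{1}
$$

The advantage is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$, and the expected return is $J(\pi)=\mathbb E_{s\sim\mu}[V^\pi(s)]$. A subscript $m$ means that $P$ is replaced by a model $P_m$, and a subscript $c$ means that $r$ is replaced by a cost function. We write $D_{TV}(p\|q)=\frac12\sum_x|p(x)-q(x)|$.

The model predicts the effect of an update from $\pi$ to $\pi'$ through the relative performance term

$$
L_m^\pi(\pi')=\mathbb E_{s\sim d_m^\pi,\ a\sim\pi'}[A_m^\pi(s,a)],\qquad
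d_m^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\mu,\pi,P_m). \tag{2}
$$

In [1], the action is drawn from $\pi$ and weighted by $\pi'(a|s)/\pi(a|s)$. This agrees with (2) whenever the ratio is defined, and (2) needs no assumption on supports.

## IV. RETURN DIFFERENCES UNDER MODEL UNCERTAINTY

### A. The Performance Boundary

**Boundary 4.1** (Zanger et al. [1]). *For all policies $\pi,\pi'$ and every model $P_m$,*

$$
\left|J(\pi')-J(\pi)-\frac{L_m^\pi(\pi')}{1-\gamma}\right|\le\frac{4\,\delta^{\max}\epsilon}{1-\gamma}, \tag{3}
$$

*where*

$$
\begin{aligned}
\delta^{\max}&=\max_{s,a,s'}\big|r(s,a,s')+\gamma V_m^\pi(s')-V_m^\pi(s)\big|,\\
\epsilon&=\epsilon_\pi\epsilon_m+\frac{\gamma}{1-\gamma}\big(\epsilon_\pi^2+2\epsilon_\pi\epsilon_m\big),\\
\epsilon_\pi&=\max_sD_{TV}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big),\\
\epsilon_m&=\max_{s,a}D_{TV}\big(P(\cdot|s,a)\,\|\,P_m(\cdot|s,a)\big).
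\end{aligned}
$$

*The same holds with any cost function in place of $r$.*

*Proof.* The complete argument is in Appendix A.

*a) Implications of Boundary 4.1:* For a cost limit $d_c$, the update is safe as soon as

$$
J_c(\pi)+\frac{L_{m,c}^\pi(\pi')+4\,\delta_c^{\max}\epsilon}{1-\gamma}\le d_c. \tag{4}
$$

The proof uses finiteness only to ensure that all functions are bounded. With integrals for sums and suprema for maxima, it also covers continuous state and action spaces with bounded measurable rewards.

### B. Relation to the Printed Statement

Two details differ from the text of [1]. First, the distance between transition probabilities is printed there without the factor $\frac12$. We include the factor, as the derivation in [1] does, and this gives the stronger inequality.

Second, the displayed definition of $\delta^{\max}$ in [1] omits the $\gamma$ in front of $V_m^\pi(s')$, although the derivation uses it. This is a misprint. Appendix B shows that the version without $\gamma$ is false in general, and that our proof gives that version too whenever the reward does not depend on $s'$.

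## V. COMPARISON WITH THE ORIGINAL PROOF

The table lists what replaces each stage of [1, Appendix A].

| Stage in [1] | Present proof |
|---|---|
| Rewrite returns with an arbitrary state function, using the flow equation of $d^\pi$ | Not needed |
| Bound $\lVert d^{\pi'}-d_m^\pi\rVert_1$ by a resolvent identity and matrix norms (Lemma 1), and apply the bound twice | Not needed |
| Expand the return difference into nested inner products | One subtraction, (12) |
| Estimate two error terms by repeated use of Hölder's inequality, then correct the leading term from $P$ to $P_m$ | Three uses of the one-line estimate (6) |

The saving comes from the order of operations. The original proof sums over time first, and must then compare the long-run distributions of different Markov chains. Once the prediction is itself a value function, the chains need only be compared over one step, where their distance is given by the definitions of $\epsilon_\pi$ and $\epsilon_m$. We split this one-step distance into a policy part and a model part in the same way as [1].

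## VI. CONCLUSION

We have derived the performance boundary of [1] directly from the Bellman equations. The true and the predicted improvement solve recursions of the same form, which differ in their state-action values and in their one-step dynamics. These two differences account for the whole penalty. It would be useful to know whether the same subtraction gives a practical guarantee for the short branched rollouts and approximate value functions used in implementations.

## REFERENCES

[1] M. A. Zanger, K. Daaboul and J. M. Zöllner, "Safe continuous control with constrained model-based policy optimization," arXiv:2104.06922, 2021.

[2] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[3] J. Schulman, S. Levine, P. Moritz, M. I. Jordan and P. Abbeel, "Trust region policy optimization," *ICML*, 2015.

[4] J. Achiam, D. Held, A. Tamar and P. Abbeel, "Constrained policy optimization," *ICML*, 2017.

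[5] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, pp. 209–232, 2002.

[6] Y. Luo, H. Xu, Y. Li, Y. Tian, T. Darrell and T. Ma, "Algorithmic framework for model-based deep reinforcement learning with theoretical guarantees," *ICLR*, 2019.

[7] A. M. Metelli, M. Mutti and M. Restelli, "Configurable Markov decision processes," *ICML*, 2018.

[8] J. Xu, C. Zhou, Y. Zhang, B. Wang and L. Han, "Relative policy-transition optimization for fast policy transfer," *AAAI*, 2024.

[9] A. H. Ariq and H. Ahmad, "World models need not be right to rank policies right: Relative bounds and audit limits," arXiv:2611.01139, 2026.

[10] R. S. Sutton, D. McAllester, S. Singh and Y. Mansour, "Policy gradient methods for reinforcement learning with function approximation," *Advances in Neural Information Processing Systems 12*, 2000.

[11] S. Tosatto, A. Patterson, M. White and A. R. Mahmood, "A temporal-difference approach to policy gradient estimation," *ICML*, 2022.

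[12] X.-R. Cao, "Stochastic learning and optimization—A sensitivity-based approach," *Annual Reviews in Control*, vol. 33, pp. 11–24, 2009.

## APPENDIX A

### A. Proof of the Performance Boundary

**1) Preliminaries.** Let $\|\cdot\|$ be the maximum norm. We read policies and transition probabilities as averaging operators,

$$
(\pi f)(s)=\sum_a\pi(a|s)f(s,a),\qquad (Pg)(s,a)=\sum_{s'}P(s'|s,a)\,g(s,a,s').
$$

When $P$ or $P_m$ acts on a function of a single state, that function is evaluated at $s'$. By the triangle inequality, averaging does not increase the norm, and

$$
\|(\pi'-\pi)f\|\le2\epsilon_\pi\|f\|,\qquad \|(P-P_m)g\|\le2\epsilon_m\|g\|. \tag{5}
$$

If $K$ is a product of averaging operators, then

$$
x=b+\gamma Kx\quad\Longrightarrow\quad\|x\|\le\frac{\|b\|}{1-\gamma}, \tag{6}
$$

because $\|x\|\le\|b\|+\gamma\|x\|$.

We drop the superscript $\pi$, so that (1) reads $V=\pi Q$ and $Q=P(r+\gamma V)$. Let $\delta(s,a,s')=r(s,a,s')+\gamma V_m(s')-V_m(s)$, which has norm $\delta^{\max}$. The last term depends on neither $a$ nor $s'$, so it cancels from a difference of averages:

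$$
(\pi'-\pi)Q_m=(\pi'-\pi)P_m\delta,\qquad (P-P_m)(r+\gamma V_m)=(P-P_m)\delta. \tag{7}
$$

**2) Proof.**

*a) The predicted improvement.* Define $U=\sum_{t\ge0}(\gamma\pi P_m)^t\,\pi'A_m$. This is the model value of $\pi$ for the state reward $\pi'A_m=(\pi'-\pi)Q_m$. By definition (2),

$$
\mathbb E_{s\sim\mu}[U(s)]=\frac{L_m^\pi(\pi')}{1-\gamma}. \tag{8}
$$

Splitting off the term $t=0$ and using (5)–(7) gives

$$
U=(\pi'-\pi)Q_m+\gamma\pi P_mU,\qquad\text{so}\qquad \|U\|\le\frac{2\epsilon_\pi\delta^{\max}}{1-\gamma}. \tag{9}
$$

*b) The error in state-action values.* Subtracting $Q_m=P_m(r+\gamma V_m)$ from $Q=P(r+\gamma V)$ and using (5)–(7) gives

$$
Q-Q_m=(P-P_m)\delta+\gamma P\pi(Q-Q_m),\qquad\text{so}\qquad \|Q-Q_m\|\le\frac{2\epsilon_m\delta^{\max}}{1-\gamma}. \tag{10}
$$

*c) The true improvement.* Let $W=V^{\pi'}-V=\pi'Q^{\pi'}-\pi Q$. Since $Q^{\pi'}=Q+\gamma PW$,

$$
W=(\pi'-\pi)Q+\gamma\pi'PW. \tag{11}
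$$

Subtracting the equation in (9) from (11) yields

$$
W-U=(\pi'-\pi)(Q-Q_m)+\gamma(\pi'P-\pi P_m)U+\gamma\pi'P(W-U). \tag{12}
$$

Write $\pi'P-\pi P_m=(\pi'-\pi)P+\pi(P-P_m)$. Then (5) and (6), followed by (9) and (10), give

$$
\begin{aligned}
(1-\gamma)\|W-U\|&\le2\epsilon_\pi\|Q-Q_m\|+2\gamma(\epsilon_\pi+\epsilon_m)\|U\|\\
&\le4\delta^{\max}\,\frac{\epsilon_\pi\epsilon_m+\gamma\epsilon_\pi(\epsilon_\pi+\epsilon_m)}{1-\gamma}
=4\delta^{\max}\epsilon .
\end{aligned}
$$

By (8), the mean of $W-U$ under $\mu$ is $J(\pi')-J(\pi)-L_m^\pi(\pi')/(1-\gamma)$, which proves (3). As $r$ was arbitrary, the statement for costs follows as well. ∎

## APPENDIX B

### B. The Residual Without Discount

This appendix is not needed for the proof above. It concerns the printed residual $\delta_1(s,a,s')=r(s,a,s')+V_m(s')-V_m(s)$ discussed in Section IV-B.

**1) General rewards.** Take $\mathcal S=\mathcal A=\{0,1\}$, start state $0$ and $r(s,a,s')=s'-s$. Let the true dynamics be $s'=a$, and let the model always predict $s'=0$. Then $V_m(s)=Q_m(s,a)=-s$, so $\delta_1=0$ and $L_m^\pi(\pi')=0$ for all policies. With $\|\delta_1\|$ in place of $\delta^{\max}$, inequality (3) would say that all policies have the same return. However, the policy that plays action $1$ with probability $p$ in both states has expected reward $p$ at the first step and $0$ afterwards, so its return is $p$. The factor $\gamma$ therefore cannot be omitted in general.

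**2) Rewards of the form $r(s,a)$.** Apart from its norm, the only property of $\delta$ used in Appendix A is (7), which survives the addition of any function of $s$. We may thus replace $\delta$ by

$$
r(s,a)+\gamma V_m(s')-\gamma V_m(s)=\gamma\,\delta_1(s,a,s')+(1-\gamma)\,\delta_1(s,a,s).
$$

This function has norm at most $\|\delta_1\|$. For such rewards, (3) therefore also holds with $\|\delta_1\|$ in place of $\delta^{\max}$.
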